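\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\whp}{w.h.p.}
\newcommand{\etal}{{\it et al.}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1:}\par\noindent}

\title{Exact majority without knowing the population size:
$O(\log n)$ states and $O(\log n)$ time, or $O(1)$ states and
$O(\log^2 n)$ time, with high probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a population protocol, $n$ anonymous nodes meet in uniformly random pairs and
update their states. In exact majority voting every node starts with opinion $A$ or
$B$, and all nodes have to learn which opinion was more frequent, however small the
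margin.

Bilke \etal\ [2017] solved this problem with $O(\log^2 n)$ states in $O(\log^2 n)$
parallel time, and Doty \etal\ [FOCS 2021] reduced both bounds to $O(\log n)$. These
protocols have an estimate of $n$ built into their rules. For \emph{uniform}
protocols, whose rules do not depend on $n$, Doty \etal\ obtained $O(\log n)$ time with
$O(\log n\log\log n)$ states, and left open whether $O(\log n)$ states are enough. We
show that they are. Our uniform protocol stabilizes on the correct answer with
probability $1$, reports ties, and uses $O(\log n)$ time and $O(\log n)$ states, both
with high probability and in expectation.

We also consider protocols with a fixed finite set of states, which may err with
polynomially small probability. For every sufficiently large $s$ we give one $s$-state
protocol which, for all $n\ge 2^s$ and all inputs without a tie, stabilizes on the
majority in $O(\log^2 n/s)$ time with high probability. For constant $s$ this improves
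the $O(\log^3 n)$ bound of Kosowski and Uzna\'nski [2018]. Both of our protocols have
deterministic symmetric transitions, and neither needs a leader.
\end{abstract}

\section{Introduction}

A \emph{population protocol}~\cite{AADFP} is given by a set of states, a transition
function and an output function. It is run by $n\ge2$ anonymous \emph{nodes}. In each
\emph{step} a pair of distinct nodes is drawn uniformly and independently of the past,
and the transition function gives their new states. We use the model of Bilke, Cooper,
Els\"asser and Radzik~\cite{BCER}. Transitions are deterministic and \emph{symmetric},
that is, there is no distinction between an initiator and a responder. One unit of
(parallel) \emph{time} is $n/2$ steps, so a node has on average one interaction per
unit.

In \emph{exact majority voting}, $a_0$ nodes have input $A$ and $b_0=n-a_0$ nodes have
input $B$. The initial state of a node depends only on its input, so there is no
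leader. The correct answer is $A$ if $a_0>b_0$, is $B$ if $a_0<b_0$, and is $T$ (a tie)
otherwise. An execution has \emph{stabilized} when all nodes output the correct answer
and no sequence of interactions can change any output. A bound on the stabilization
time is therefore also a bound on the convergence time.

A protocol is \emph{uniform} if the same states and rules are used for all $n$. Its set
of states may be infinite. In that case we number the states $1,2,3,\dots$,
independently of $n$, and say that an execution \emph{uses $S$ states} if no state with
a number above $S$ ever occurs in it. This bounds the number of distinct states in the
whole execution, and $\lceil\log S\rceil$ bits per node are sufficient. We write $\log$
for $\log_2$. \emph{With high probability} (\whp) means with probability at least
$1-n^{-\alpha}$, where $\alpha>0$ is any constant fixed before the protocol is chosen.

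\subsection{Previous work}

Four states are enough for exact majority without ties~\cite{DV,MNRS}, but these
protocols take at least linear time when the margin is constant. Angluin, Aspnes and
Eisenstat~\cite{AAE} let opinions alternately cancel and double. Given a leader, this
finds the majority \whp\ in $O(\log^2 n)$ time with $O(1)$ states. Bilke
\etal~\cite{BCER} synchronized the same process by local counters of interactions.
Their protocol is leaderless and always correct, has $O(\log^2 n)$ states, and takes
$O(\log^2 n)$ time \whp\ and in expectation. It needs a polynomial upper bound on $n$.

Alistarh, Aspnes and Gelashvili~\cite{AAG} reduced the number of states to $O(\log n)$.
With this many states the time was lowered to $O(\log^{5/3}n)$ in~\cite{BEF18}, to
$O(\log^{3/2}n)$ in~\cite{BKKP}, and to $O(\log n)$ by Doty, Eftekhari, G\k{a}sieniec,
Severson, Stachowiak and Uzna\'nski~\cite{DEG}. Every protocol needs $\Omega(\log n)$
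time~\cite{AGV}. Monotone, output-dominant protocols which stabilize in
$n^{1-\Omega(1)}$ expected time need $\Omega(\log n)$ states~\cite{AAG}.

The $O(\log n)$-state protocols above are not uniform. Berenbrink \etal~\cite{BEF21}
gave a uniform protocol with $O(\log n\log\log n)$ states and $O(\log^2 n)$ time. Doty
\etal~\cite{DEG} achieved $O(\log n)$ time with $O(\log n\log\log n)$ states, \whp\ and
in expectation. Section~8 of their paper discusses the obstacles to a uniform protocol
with $O(\log n)$ states.

Fewer states suffice if a small probability of error is allowed. Berenbrink
\etal~\cite{BEF21} obtained $O(\log^2 n/\log s)$ time with $O(s+\log\log n)$ states.
The term $\log\log n$ pays for selecting a small set of nodes, a \emph{junta}, which
drives a phase clock~\cite{GS}. Kosowski and Uzna\'nski~\cite{KU} removed this term by
combining a slowly vanishing junta with the oscillator of Dudek and
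Kosowski~\cite{DK}. Their majority protocol has $O(1)$ states and takes $O(\log^3 n)$
time. We know of no faster leaderless protocol with a constant number of states.

\subsection{Our contributions}

Our main result, Theorem~\ref{thm:uniform}, is a uniform protocol which stabilizes with
probability $1$ and uses $O(\log n)$ time and $O(\log n)$ states, \whp\ and in
expectation. This gains a factor of $\log n$ in both bounds of the majority theorem
of~\cite{BCER} and drops the knowledge of $n$. It also removes the factor $\log\log n$
from the uniform protocol of~\cite{DEG}. As in that protocol, the bound on the states
does not hold in every execution.

The nodes restart whenever they learn a larger estimate of the population size, as
in~\cite{DE,DEG}. We round the estimate of $\log n$ to a power of two $2^\ell$ and keep
all computation under this estimate within $O(2^\ell)$ states, whether or not the
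estimate is right. The costs of the different estimates then form a geometric series.
For each estimate the nodes try to certify $T$, then $A$, then $B$. Each certificate is
sound for every value of $\ell$.

Our second result, Theorem~\ref{thm:finite}, is a leaderless $s$-state protocol, for
any sufficiently large $s$, whose rules do not depend on $n$. For $n\ge2^s$ and
$a_0\ne b_0$ it stabilizes \whp\ in $O(\log^2 n/s)$ time; with the remaining
probability it may fail. For constant $s$ this matches the time which~\cite{AAE}
achieves with a leader, and is faster than~\cite{KU} by a factor of $\log n$. Compared
with the \whp\ protocol of~\cite{BEF21}, the speed-up is $s$ instead of $\log s$, and
the additional $\log\log n$ states are not needed.

Both protocols use the procedure of Section~\ref{sec:amp}. Doubling once per constant
time under a loose clock, measuring late tokens by an exponential potential, letting
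heavy tokens absorb light ones, and recognizing ties by the depth of the tokens are all
ideas of~\cite{DEG}. Our version is paced by averaging, which we analyse with the usual
quadratic potential (see~\cite{MAABS}), and it tolerates an asynchronous start. In
Section~\ref{sec:finite}, the plan of driving an oscillator by a vanishing junta comes
from~\cite{DK,KU}, and the oscillator adapts the split-capture rule of G\k{a}sieniec,
Grodzicki and Stachowiak~\cite{GGS}. We add a second vanishing set, whose extinction
starts the one run of the computation that counts. All components are analysed here,
with the proofs in the Appendix. Our constants are very large and have not been
optimized. We do not consider leader election.

\section{Multiplying the margin by $2^k$ in $O(\log n)$ time with $O(k)$ states}
\label{sec:amp}

Fix $\alpha$, and let $a=\alpha+12$ and $N=C\lfloor\log n\rfloor$, where $C=C(a)$ is a
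large even integer. The number $N$ appears only in the analysis. In the lemmas, $n$ is
sufficiently large, only the first $\log^3 n$ units of time are considered, and
``\whp'' stands for failure probability $O(n^{-a})$. Each lemma is applied $O(\log n)$
times to an execution. The \emph{density} of a set of nodes is its size divided by $n$.

Every node gets a role at the start of its first interaction. It becomes a
\emph{worker} if this is also the first interaction of its partner, and a \emph{timer}
otherwise.

\begin{lemma}\label{lem:roles}
W.h.p., at all times $t$ the nodes without a role have density $e^{-t}+o(1)$ and the
workers have density $(1-e^{-2t})/2+o(1)$. Moreover, all nodes have roles by time
$N/2$.
\end{lemma}

In the rest of this section we assume only that there are fixed disjoint sets of
workers and timers, each of size at least $n/3$. Let
\[
\ep=10^{-4},\qquad H=10^{10},\qquad M=10H,\qquad K=(k+1)M,
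\]
where $k\ge1$ is a parameter. Each timer has a \emph{value} in $\{0,\dots,K\}$. A node
is either \emph{empty} or holds one \emph{token}. A token has a sign, $A$ or $B$, and a
\emph{level} $j\ge0$, and it may be \emph{marked}. Its \emph{mass} is $2^{-j}$. The
\emph{majority} is the sign with the larger total mass ($A$, if the masses are equal),
and the other sign is the \emph{minority}. The rules for two interacting nodes are as
follows.

\begin{framed}
\begin{description}
\item[Cancel.] Two tokens of opposite signs and equal levels both disappear.
\item[Move.] A token on a node which is not a worker passes to an empty worker.
\item[Tick.] Two timers with values $x,y$ both take the value
$\min\{K,\lfloor(x+y)/2\rfloor+1\}$.
\item[Mark.] A worker with a token of level $j$, $0\le j<k$, marks it on meeting a
timer with value at least $(j+1)M$.
\item[Split.] If a worker with a marked token of level $j$ meets an empty worker, the
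token is replaced by two unmarked tokens of the same sign and of level $j+1$, one on
each node.
\end{description}
\end{framed}

These rules preserve the difference between the masses of the two signs. Only workers
ever hold tokens of positive level, so no node stores both a level and a value.

An \emph{epoch} has three phases: a \emph{canceling} phase (Cancel and Move), an
\emph{amplifying} phase (Cancel, Tick, Mark and Split), and an \emph{idle} phase. Timers
start an epoch with value $0$. Two nodes which meet adopt the later of their phases
before they apply any rule. Let $t_p$ be the first time at which some node enters phase
$p$. We call this phase \emph{regular} if $4N\le t_{p+1}-t_p=O(N)$. A new phase spreads
as a broadcast, so \whp\ all nodes are in a regular phase $p$ from time $t_p+N$ until
$t_{p+1}$.

\begin{lemma}\label{lem:cancel}
Suppose that all tokens have the same level, and that the majority has $g\ge0$ more
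tokens than the minority. Apply Cancel and Move for time $2N$. If $g\ge n/10$, then
\whp\ no minority token remains. If $g<n/10$, then \whp\ at most $n/8$ tokens remain,
all of them on workers.
\end{lemma}

If $2^kg$ is large, there is no room for all tokens to reach level $k$. We show that
the majority then occupies almost all workers. Call a configuration \emph{decided} if
all tokens are on workers and, for some integer $\lambda$,
\begin{itemize}
\item at least $0.32n$ majority tokens have level at most $\lambda$ (we call these
tokens \emph{heavy}),
\item there are at most $n/100$ other tokens, and
\item the minority tokens have total \emph{weight} at most $n/50$, where a token of
level $j$ has weight $4^{\max\{\lambda-j,0\}}$.
\end{itemize}
In a decided configuration the majority has mass at least $0.32n2^{-\lambda}$ and the
minority has mass at most $0.02n2^{-\lambda}$, so the two masses are different.

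\begin{lemma}\label{lem:amp}
Let $k\le(\log n)/20$. Suppose that at time $0$ all timers have value $0$ or $1$, and
that the rules of the amplifying phase are applied until time $3N$. As an exception,
before time $N$ a meeting of two timers of value $0$ may be ignored, depending on the
past and on the pair. Then \whp\ all timers have value $K$ from time $2N$ on.

Suppose also that at time $0$ there are at most $n/8$ tokens, all unmarked, of level
$0$ and on workers. Then \whp\ at time $3N$ either (a) all tokens have level $k$, or
(b) the configuration is decided and remains so under any further cancellations and
splits.
\end{lemma}

Two nodes which are still in the canceling phase have no marks and no positive values.
Once all tokens are on workers, their interaction differs from an amplifying one only
by the exception in Lemma~\ref{lem:amp}. Hence the two lemmas give the following.

\begin{corollary}\label{cor:epoch}
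Let $k\le(\log n)/20$. Consider an epoch with regular phases, which all tokens enter
unmarked and at level $0$, with the majority ahead by $g\ge0$ tokens. W.h.p.\ the
following holds once all nodes are in the idle phase. If $g\ge n/10$, there is no
minority token. Otherwise, either all tokens have level $k$ and the majority is ahead
by $2^kg$ tokens, or (b) holds.
\end{corollary}

The next rule removes the remaining minority tokens from a decided configuration. It
favors a sign $X$. It does not preserve the difference of the masses, but it can change
this difference only to the disadvantage of $X$.

\begin{framed}
\begin{description}
\item[Purge for $X$.] Two workers meet, one with an $X$-token of level $i$ and one with
an opposite token of level $j$. If $i\le j$, both tokens disappear. If $i>j$, both are
replaced by tokens of level $j+1$ with the sign opposite to $X$.
\end{description}
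\end{framed}

In a \emph{purging} phase only this rule is used, and only if the holder of the
opposite token was already in this phase before the interaction.

\begin{lemma}\label{lem:purge}
Suppose that a regular purging phase for the majority follows an idle phase and starts
in a decided configuration. Then \whp, within time $2N$, all minority tokens disappear
and some majority token remains.
\end{lemma}

\section{Uniform exact majority in $O(\log n)$ time with $O(\log n)$ states}
\label{sec:uniform}

Each node keeps its input and a \emph{parity bit}, which it flips in every interaction.
It also runs, at all times, a slow six-state \emph{backup} protocol
(compare~\cite{DEG}). In the backup a node has a strong or weak opinion $A$, $B$ or
$T$, initially the strong form of its input. A strong $A$ and a strong $B$ turn into
two strong $T$'s. A strong $A$ or $B$ gives its weak form to a partner which is weak or
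a strong $T$. A strong $T$ gives its weak form to a weak partner.

\paragraph{Estimates.}
A new worker sets $G=1$ and increases $G$ in each later interaction with a timer. It
stops at its next meeting with a worker, takes the \emph{estimate}
$\ell=\lceil\log G\rceil$ and forgets $G$. A new timer takes the estimate $0$. The
rules below are skipped in every interaction which involves a worker still computing
$G$. A node with estimate $\ell$ uses the parameters
\[
k=\max\{1,\lfloor 2^\ell/(80C)\rfloor\},\qquad D=80C\cdot2^\ell,\qquad E=800C .
\]

\paragraph{Stages.}
For each estimate there are three \emph{passes}, for $T$, $A$ and $B$ in this order,
followed by one last phase in which nothing happens. The pass for $X$ consists of $E$
epochs, a purging phase for $X$ (idle if $X=T$), and a \emph{verdict} phase. The number
of phases is thus constant. The \emph{stage} of a node is the pair (estimate, phase),
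and a node which has just obtained its own estimate is in the first phase. When two
nodes meet, the one with the lexicographically smaller stage enters the stage of the
other. If they are then in the same stage, they apply the rules of its phase.

A node which enters a new pass, at any phase, replaces whatever it holds by an unmarked
token of level $0$ with the sign of its input. A change of the estimate counts as a new
pass. Levels are not reset between epochs. Instead, in epoch $i=0,\dots,E-1$ the rule
Mark reads level $ik+j$ as level $j$. All levels are therefore at most $Ek$.

The timers end the phases. On entering a stage, a timer sets its value and a
\emph{count} to $0$. In a canceling, idle or purging phase it counts its interactions.
In an amplifying phase it counts the consecutive interactions after which its value is
$K$, so the count is $0$ while the value is smaller. When the count reaches $D$, the
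timer enters the next phase.

\paragraph{Verdicts.}
Timers do not count in a verdict phase. A node may instead \emph{object}, which means
that it enters the next phase at once.
\begin{itemize}
\item Let $X\in\{A,B\}$. A node which enters the verdict phase for $X$ with a token of
the opposite sign objects. A node which enters it with an $X$-token becomes a
\emph{witness}, and so does every node which meets a witness in this stage.
\item A node which enters the verdict phase for $T$ with a token of level below $Ek$
objects. Any other node drops its token, if it has one, and takes a \emph{pebble} of
rank $0$. When two nodes with pebbles of equal rank $j$ and different parity bits meet,
the node with bit $1$ gets a pebble of rank $j+1$ and the other node loses its pebble.
A node whose pebble reaches rank $Ek$ objects.
\end{itemize}
The pebbles run the standard doubling test for $n\ge2^{Ek}$ (see~\cite{BEJ}), which
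protects the answer $T$ against an estimate that is too small. Witnesses in the verdict
phase for $A$ or $B$ output that opinion. Nodes in the verdict phase for $T$ output
$T$. All other nodes output their backup opinion.

Let $L$ be the largest estimate which occurs in the execution.

\begin{lemma}\label{lem:states}
The execution uses $O(2^L)$ states.
\end{lemma}

\begin{lemma}\label{lem:sound}
For every $n\ge2$ the protocol stabilizes with probability $1$. Given any history of
$O(n\log n)$ steps, the expectation of $2^L$ is $O(n^3)$ and the expected number of
further steps until stabilization is $O(n^{10})$.
\end{lemma}

\begin{lemma}\label{lem:estimate}
W.h.p.\ all nodes have estimates by time $N$, we have $(\log n)/9\le2^L\le4N$, and
every canceling, amplifying, idle or purging phase entered with estimate $L$ is
regular.
\end{lemma}

\begin{theorem}\label{thm:uniform}
For every $\alpha>0$ there is a uniform, symmetric, leaderless protocol for exact
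majority, including ties, which stabilizes with probability $1$ for every $n\ge2$ and
every input. It stabilizes in $O(\log n)$ time and uses $O(\log n)$ states, both with
probability at least $1-n^{-\alpha}$ and in expectation.
\end{theorem}

\section{Exact majority in $O(\log^2 n/s)$ time with $s$ states}
\label{sec:finite}

The nodes now have no room for an estimate of $n$. We use a clock which is unreliable
at first and becomes reliable as its junta $J$ thins out. The nodes cannot tell when
this happens. So a second set $Y$ restarts the vote in every epoch for as long as it is
nonempty. The set $Y$ dies out after the clock has become reliable, but while $J$ is
still large. The run which follows the last restart is then correct, and its result
does not depend on what the clock does afterwards.

The protocol has one integer parameter $b\ge2$ and $O(b)$ states. In the analysis we
assume $b\le c_0\log n$, where the constant $c_0=c_0(a)>0$ is chosen after all the
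others.

\subsection{Two vanishing sets}

For an integer $m\ge2$, the set $Z_m$ initially contains all nodes. Each member divides
its interactions into blocks of $m$. It leaves $Z_m$ at the end of a block if its last
two partners were members of $Z_m$ when it met them. Let $U_m$ be the set of nodes which
have never met a member of $Z_m$. For constants $r$ and $r_0$, let $Y=U_{rb}$, and let
$J$ consist of the members of $U_b$ which have had at least $r_0$ interactions. Write
$\rho$ for the density of $J$. One counter modulo $rb$ serves both $Z_b$ and $Z_{rb}$,
and a node discards it when it has left both sets.

\begin{lemma}\label{lem:decay}
For every constant $\rho_0>0$ there are constants $r$, $r_0$, $0<c_1<c_2$ and
$0<\gamma<1/20$ such that, with $\tau=(\ln^2 n)/(rb)$, \whp\ the following hold.
\begin{enumerate}
\item[(i)] $\rho\le\rho_0$ at all times.
\item[(ii)] $Y$ is nonempty at time $2c_1\tau$ and empty at time $c_2\tau$.
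\item[(iii)] Throughout the \emph{window} $[c_1\tau,2c_2\tau]$ we have
$n^{-1/15}\le\rho\le n^{-\gamma}$ and $|Z_b\cup Z_{rb}|\le n/50$, and every node has had
more than $r_0$ interactions.
\end{enumerate}
\end{lemma}

The ratio $\tau/N$ can be made larger than any given constant by decreasing $c_0$.

\subsection{A phase clock with a constant number of states}

Let $P$ be a large constant and $Q=6P$. Each node is either \emph{blank} or has a
\emph{color} in $\mathbb{Z}_Q$, initially $0$. Colors $i,j$ are \emph{distant} if
$j\notin\{i-1,i,i+1\}$. The first applicable rule below is used.

\begin{framed}
\begin{itemize}
\item If a member of $J$ takes part, it becomes blank, and a partner outside $J$ with
color $i$ takes color $i+1$.
\item A blank node takes the color of a colored partner.
\item Two nodes with distant colors both become blank.
\item If colors $i$ and $i+1$ meet, the node with color $i$ takes color $i+1$ if the
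two nodes have different roles, and becomes blank otherwise.
\end{itemize}
\end{framed}

Each node also has a phase in $\mathbb{Z}_3$, initially $0$. For $p=0,1,2$, \emph{arc}
$p$ consists of the colors $2pP,\dots,(2p+1)P-1$. If exactly one arc $p$ contains a
color which the two nodes had before the interaction, both take phase $p$. Otherwise,
if their phases are $p$ and $p+1$, both take phase $p+1$.

\begin{lemma}\label{lem:clock}
For suitable constants $\rho_0$ and $P$, \whp\ all nodes have the same phase at some
time in the first $O(N)$ units of the window. From then until the end of the window the
phases follow in cyclic order, no node returns to the preceding phase, and every new
phase is regular, as far as it lies in the window.
\end{lemma}

\subsection{Computing the majority}

Phases $0,1,2$ are the canceling, amplifying and idle phases of an epoch with $k=Rb$,
where $R$ is a large constant. Each node keeps its input and starts with a token of
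that sign at level $0$. A member of $Y$ which interacts in phase $1$ raises an
\emph{alarm}. Alarms spread by broadcast in phases $1$ and $2$. When the phase of a
node changes to $0$, the node does three things.
\begin{itemize}
\item If its alarm is raised, it lowers the alarm and replaces whatever it holds by a
token with the sign of its input.
\item It clears its mark, and sets the level of its token and its timer value to $0$.
\item If it has left $Z_b\cup Z_{rb}$, it goes \emph{on duty}.
\end{itemize}
Only nodes on duty count as workers and timers in the rules of Section~\ref{sec:amp}.
A node therefore stores at most one of a counter modulo $rb$, a level and a timer
value. All its other fields have constant size, so there are $O(b)$ states. The output
of a node is initially its input. At the start of an interaction it is set to the sign
of the node's own token or, if the node is empty, to the sign of its partner's token,
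if there is one.

\begin{theorem}\label{thm:finite}
For every $\alpha>0$ there are constants $s_0$ and $c$ with the following property. For
every integer $s\ge s_0$ there is a symmetric, leaderless protocol with at most $s$
states, independent of $n$, which for every $n\ge2^s$ and every input with
$a_0\ne b_0$ stabilizes on the majority within time $c(\log^2 n)/s$ with probability at
least $1-n^{-\alpha}$.
\end{theorem}

\section*{Appendix}
\appendix
\setcounter{section}{1}

\subsection{Probabilistic tools}

For every constant $a'$, a broadcast from one node reaches all nodes in $O(n\log n)$
steps with probability at least $1-n^{-a'}$ \cite[Lemma~2]{AAE}. Together with
Chernoff's bounds and a union bound, this gives the following for large $C$. W.h.p., in
every interval of length $N$, each node has between $N/2$ and $2N$ interactions, and a
broadcast from any node reaches all nodes. We use this without further mention.

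Times are multiples of $2/n$, and processes are constant between steps. For a process
$X$ determined by the execution so far, its \emph{rate} is
\[
\D X(t)=\frac n2\,\E\bigl[X(t+2/n)-X(t)\mid\text{history up to }t\bigr].
\]
Thus a given node interacts at rate $1$, and a given pair meets at rate $1/(n-1)$. When
an estimate depends on an assumption, such as the regularity of a phase, we use it up
to the first time at which the assumption fails and add the probability of that
failure. We never condition on future events.

\begin{lemma}\label{lem:tool}
\begin{enumerate}
\item[(a)] If $X$ changes by $O(n^{1/10})$ per step, then with probability
$1-n^{-\omega(1)}$,
\[
\Bigl|X(t')-X(t)-\int_t^{t'}\D X\Bigr|\le n^{2/3}
\qquad\text{for all } t\le t'\le\log^3n .
\]
\item[(b)] On this event, if in an interval starting at $t$ we have $\D X\le0$ whenever
$X>\beta$, then $X\le\max\{\beta,X(t)\}+2n^{2/3}$ throughout the interval.
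\item[(c)] Let $0<c\le1$ and $\beta\ge0$. If $X\ge0$, and $\D X\le-cX+\beta$ before
some stopping time, then
$\E[X(t);\ \text{not stopped before }t]\le X(0)e^{-ct}+\beta/c$.
\end{enumerate}
\end{lemma}

\proofof{Lemma~\ref{lem:tool}}
For fixed $t,t'$, Azuma's inequality bounds the failure probability in (a) by
$\exp(-\Omega(n^{2/15}/\log^3n))$, and we take a union bound. For (b), apply (a) from
the start of the current excursion above $\beta$. For (c), iterate the one-step bound
$(1-2c/n)X+2\beta/n$ on the conditional expectation. \hfill$\Box$

\medskip
For a density we apply (a) and (b) to $n$ times the density, so the errors are
$O(n^{-1/3})$. Suppose that $X$ takes values in $\{0\}\cup[1,\infty)$, starts at
$n^{O(1)}$ and has $\D X\le-cX$. Then (c) shows that \whp\ $X=0$ after time $N$, and we
say that $X$ \emph{dies out}. In all such uses $c$ and the exponent are absolute
constants, so one choice of $C$ covers them all.

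\subsection{Proofs for Section~\ref{sec:amp}}

\proofof{Lemma~\ref{lem:roles}}
The density $f$ of nodes without a role has $\D f=-f$. Lemma~\ref{lem:tool}(b), applied
to $\pm(f-e^{-t})$, gives $f=e^{-t}+O(n^{-1/3})$. The density of workers has rate
$f^2+O(1/n)$, and we integrate using Lemma~\ref{lem:tool}(a). A node has no interaction
by time $N/2$ with probability at most $e^{-N/2}$. \hfill$\Box$

\proofof{Lemma~\ref{lem:cancel}}
Let $X$ be the number of minority tokens. It never grows, and the majority has $X+g$
tokens. If $g\ge n/10$, then $\D X\le-X/10$ and $X$ dies out. Let $g<n/10$. While
$X>n/100$ we have $\D X\le-10^{-4}n$, so $X\le n/100$ by time $N$. From then on there
are at most $0.12n$ tokens and at least $n/5$ empty workers. The number $X'$ of tokens
outside the workers then has $\D X'\le-X'/5$, and it dies out. \hfill$\Box$

\proofof{Lemma~\ref{lem:amp}}
\emph{The timers reach $K$.} Call $K-x$ the deficit of a timer with value $x$. Two
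timers with deficits $d,d'$, not both zero, have deficits at most $(d+d'-1)/2$ after a
tick. Since $2\cdot4^{(d+d'-1)/2}\le(4^d+4^{d'})/2$, their contribution to
$X=\sum(4^{\text{deficit}}-1)$ is at least halved. From time $N$ on we thus have
$\D X\le-X/7$. As $X\le n4^K=n^{O(1)}$, it dies out by time $2N$.

\emph{The timers stay close together.} Let $\nu\in[n/3,2n/3]$ be the number of timers,
$S$ the sum of their values, $\mu=S/\nu$, and $V=\sum_u(x_u-\mu)^2$. When timers with
values $\mu+y$ and $\mu+y'$ meet, both take the value $\mu+(y+y')/2+e$ for some
$e\in\{0,\frac12,1\}$. This includes ignored meetings and meetings at value $K$. The
sum $S$ grows by $2e$, so $\mu$ never decreases and grows by at most $3$ per unit of
time. The mean minimizes the sum of squared deviations, so $V$ changes by at most
\[
-\tfrac12(y-y')^2+2e(y+y')+2e^2\;\le\;-\tfrac12(y-y')^2+\tfrac14(y^2+y'^2)+10e .
\]
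Over all pairs of timers, $(y-y')^2$ sums to $\nu V$ and $y^2+y'^2$ sums to
$(\nu-1)V$. Hence
\begin{equation}\label{eq:var}
\D(V-5S)\le-V/12 .
\end{equation}
One step changes $V$ by $O(K^2)$. Since $V(0)\le n$ and $\D S\le n$,
Lemma~\ref{lem:tool}(b) gives $V\le61n$ at all times. During an interval in which $\mu$
stays in a range of length $1$, the sum $S$ grows by at most $n$. By~\eqref{eq:var} and
Lemma~\ref{lem:tool}(a), over such an interval
\begin{equation}\label{eq:int}
\int V\le12(61n+5n+n^{2/3})\le804n .
\end{equation}

For $h=0,\dots,k$, let $s_h\le2N$ be the first time with $\mu\ge hM+H$, and let
$e_h=s_h+2H$. Then $\mu(e_h)\le hM+7H+1\le(h+1)M-H$, so $e_h<s_{h+1}$ for $h<k$. We
need two facts.
\begin{enumerate}
\item[(T1)] From time $s_h$ on, at least $\ep n$ timers have value at least $hM$.
\item[(T2)] Up to time $e_h$, at most $\ep n$ tokens of level above $h$ are created.
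\end{enumerate}
For (T1), at most $61n/H^2$ timers have a smaller value. For (T2), each split which
creates such tokens uses its own mark, given by a timer of value at least $(h+1)M$.
While $(h+1)M-\mu\in[d,d+1)$, there are at most $V/d^2$ such timers. By~\eqref{eq:int}
and Lemma~\ref{lem:tool}(a), up to time $e_h$ they have at most
$804n\sum_{d\ge H}d^{-2}+n^{2/3}\le\ep n/2$ interactions.

\emph{The tokens follow the timers.} Let $t^*$ be the first time at which fewer than
$\ep n$ workers are empty. By (T2) there are at most $n/8+\ep n$ tokens up to time
$e_0$, so $t^*>e_0$. Let $m(t)$ be the mass of the minority, which never grows. Define
$\Phi_h$ as a sum over all tokens of level $j<h$, in which an unmarked token
contributes $4^{h-j}$ and a marked token contributes $\frac34 4^{h-j}$. No rule
increases $\Phi_h$, and marking or splitting a token removes at least a quarter of its
contribution. By (T1) and the definition of $t^*$,
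\begin{equation}\label{eq:phi}
\D\Phi_h\le-\ep\Phi_h/4\qquad\text{for }s_h\le t<t^* .
\end{equation}
Both $\Phi_h$ and $2^hm$ change by $O(4^k)=O(n^{1/10})$ per step, so
Lemma~\ref{lem:tool}(a) applies to them. We claim that
\begin{equation}\label{eq:claim}
\Phi_h(s_h+H)\le\ep n\quad\text{and}\quad 2^hm(e_h)\le3\ep n
\qquad\text{whenever } e_h\le t^* .
\end{equation}

The first bound follows by induction on $h$. We have $\Phi_0=0$ and
$\Phi_h\le4\Phi_{h-1}+4n$, so $\Phi_h(s_h)\le5n$. If $\Phi_h$ stayed above $\ep n$
until $s_h+H$, then by~\eqref{eq:phi} it would fall by at least
$\ep^2Hn/4-n^{2/3}=25n-n^{2/3}$, which is impossible.

For the second bound, measure mass in units of $2^{-h}$. During $[s_h+H,e_h]$ the
tokens of level below $h$ have mass at most $\Phi_h\le\ep n$. By (T2), those of level
above $h$ have mass at most $\ep n$. In particular $2^hm\le2n$. If
$2^hm(e_h)>3\ep n$, then throughout this interval both signs have mass above $3\ep n$,
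and so both have more than $\ep n$ tokens of level $h$. Then $\D(2^hm)\le-\ep^2n$, and
$2^hm$ falls by at least $100n-n^{2/3}$. This is again impossible, which
proves~\eqref{eq:claim}.

\emph{Case $t^*>3N$.} By~\eqref{eq:phi}, $\Phi_k$ dies out between times $2N$ and $3N$.
This is outcome (a).

\emph{Case $t^*\le3N$.} Let $W\ge n/3$ be the number of workers, let $h$ be the largest
index with $e_h\le t^*$, and put $\lambda=h+2$. At time $t^*$ there are more than
$W-\ep n$ tokens. At most $\ep n$ of them have level above $h+1$; this follows from
(T2) if $h<k$ and is trivial if $h=k$. By~\eqref{eq:claim}, at most $6\ep n$ minority
tokens have level at most $h+1$. So at least $W-8\ep n$ majority tokens have level at
most $h+1$. The \emph{family} of such a token consists of the tokens which descend from
it by splitting, and initially of the token itself.

Consider any sequence of cancellations and splits after $t^*$. A family loses mass only
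when the minority loses the same amount. Hence at most $12\ep n$ families fall below
mass $2^{-\lambda}$, and at least $W-20\ep n$ do not. There are at most $W$ tokens, so
at most $20\ep n$ of the latter families have more than one token. Each of the others
is a single heavy token. There are thus at least $W-40\ep n\ge0.32n$ heavy tokens, and
at most $40\ep n\le n/100$ other tokens.

By~\eqref{eq:claim}, at time $e_h$ the minority tokens of level below $\lambda$ have
total weight at most $16\cdot\frac43\Phi_h+16\cdot2^hm\le70\ep n$. Cancellations and
splits do not increase this sum. The other minority tokens have weight $1$ each. The
total weight is therefore at most $110\ep n\le n/50$, and we have outcome (b).
\hfill$\Box$

\proofof{Lemma~\ref{lem:purge}}
Let $X$ be the total weight of the minority. Call the majority tokens which are not
heavy \emph{light}. There are never more than $n/100$ of them. Let $I$ and $I'$ count
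the applications of Purge to a heavy and to a light token, respectively.

A minority token of weight above $1$ loses at least half of its weight in any
application, counting both tokens that may replace it. A minority token of weight $1$
disappears when it meets a heavy token, and adds at most $1$ to $X$ when it meets a
light one. Hence $0\le X\le n/50-I+I'$.

While at least $n/4$ heavy tokens remain, $\D I'\le\D I/2$. By
Lemma~\ref{lem:tool}(a), $I'\le I/2+n^{2/3}$, and so $I\le n/25+2n^{2/3}$. Exactly $I$
heavy tokens have been lost, so their number never falls to $n/4$. After time $N$ all
nodes are in the purging phase, and the same case analysis gives $\D X\le-X/8$. Thus
$X$ dies out. \hfill$\Box$

\subsection{Proofs for Section~\ref{sec:uniform}}

\proofof{Lemma~\ref{lem:states}}
Let class $\ell$ consist of the states with estimate $\ell$ and the states of workers
with $\lceil\log G\rceil=\ell$. Put the initial states in class $0$. Apart from fields
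of constant size, a state of class $\ell$ holds at most one nonzero number. This is
$G$, a level, a timer value, a count or the rank of a pebble. Here we use that a
positive count determines the timer value, given the phase. Each of these numbers is
$O(2^\ell)$, so the class has $O(2^\ell)$ states. Number the states class by class. The
classes $0,\dots,L$ together have $O(2^L)$ states. \hfill$\Box$

\proofof{Lemma~\ref{lem:sound}}
A given pair is drawn with probability at least $n^{-2}$ in each step. From any
reachable configuration, the backup needs at most $n/2$ cancellations of strong $A$'s
and $B$'s. If there is no tie, it then needs at most $n$ conversions of strong $T$'s,
followed by at most $n$ conversions of weak opinions. If there is a tie, the last
cancellation leaves a strong $T$, and at most $n$ conversions remain. So the backup
stabilizes on the correct answer in $O(n^3)$ expected steps.

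A worker stops computing $G$ at the latest when it meets its first partner again. The
number of steps until all nodes have estimates is therefore dominated by a sum of $2n$
geometric variables with mean $n^2$. No $G$ exceeds the number of steps, so
$\E\,2^L=O(n^3)$ and $\E\,4^L=O(n^6)$. After $O(n^3)$ further expected steps, all nodes
have estimate $L$.

From then on, call an interaction \emph{productive} if it changes a stage, a timer
value, a count, a pebble or the status of a witness. There are $O(n)$ changes of
stages, pebbles and witnesses. Every tick which changes a value increases the sum of
the values in its phase, so there are $O(nK)$ such ticks. A count is reset only by such
a tick or by a change of stage. Hence there are $O(nKD)=O(n4^L)$ productive
interactions.

Whether an interaction is productive depends only on the roles, the listed fields and
the parity bits. The parity bits matter only for pebbles. If pebbles exist, then there
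is a timer, so $n\ge3$, and equal parity bits can be made different by one meeting with
a third node. Thus, as long as any productive interaction is reachable, one occurs
within two steps with probability $\Omega(n^{-3})$. After $O(n^{10})$ expected steps
none is reachable, and all nodes are in the same stage for ever.

It remains to check the outputs which do not come from the backup. Suppose that the
final stage is the verdict phase for $X$. Then no node has objected in this stage, and
no node has ever left this pass. Consider the mass of $A$ minus the mass of $B$ in this
pass. A node which has not yet entered the pass is counted with its input, and a node
in the verdict phase with the token it had on entering. This difference starts at
$a_0-b_0$, and only Purge changes it.

If $X=A$, the difference never increases. No node had a $B$-token on entering the
verdict phase. If there is a witness, then some node had an $A$-token, so $a_0>b_0$.
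The case $X=B$ is symmetric. If $X=T$, the difference is preserved and all tokens had
level $Ek$, so $|a_0-b_0|\le n2^{-Ek}$. The remaining pebbles have distinct ranks below
$Ek$, and the sum of $2^{\text{rank}}$ over them is $n$. Hence $n<2^{Ek}$ and
$a_0=b_0$. \hfill$\Box$

\proofof{Lemma~\ref{lem:estimate}}
By Lemma~\ref{lem:roles}, all nodes have roles at time $N/2$, and each role has
$(1/2+o(1))n$ nodes. W.h.p.\ each worker meets a worker between times $N/2$ and $N$. So
all estimates exist at time $N$, every $G$ is at most $2N$, and $2^L\le4N$.

Let $n_i$ be the number of workers whose $G$ ever equals $i$. Each of them starts
exactly one interaction with $G=i$. More than a third of the possible partners are not
workers, so the rate of increments from $i$ is at least a third of the rate of these
interactions. Lemma~\ref{lem:tool}(a) gives $n_{i+1}\ge n_i/3-n^{2/3}$. By induction,
$n_i\ge n4^{-i}$ for $i\le(\log n)/8$. Hence $2^L\ge(\log n)/9$.

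For estimate $L$ it follows that
\begin{equation}\label{eq:par}
k\le(\log n)/20,\qquad Ek>\log n,\qquad 8N+1<D=O(N).
\end{equation}
One of the listed phases can end only after some timer has had $D$ interactions in it,
which takes more than $4N$ time. All nodes have reached the phase within $2N$ time of
its start, even for the first phase, whose broadcast may be delayed until time $N$. In
an amplifying phase all timers have value $K$ after $2N$ time, by the first part of
Lemma~\ref{lem:amp}. In every case some count reaches $D$ within $O(N)$ further time.
\hfill$\Box$

\proofof{Theorem~\ref{thm:uniform}}
The rules are symmetric and do not depend on $n$, and Lemma~\ref{lem:sound} gives
stabilization with probability $1$. We follow the passes with estimate $L$, using
Lemma~\ref{lem:estimate} and~\eqref{eq:par}. All nodes are in the first phase
throughout $[2N,4N]$, which is what Lemma~\ref{lem:cancel} needs. Each pass which is
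entered reaches its verdict phase in $O(N)$ time.

Consider a pass for a wrong answer which comes before the pass for the correct one. If
it is the pass for $T$, then $|a_0-b_0|\ge1>n2^{-Ek}$, so some token has level below
$Ek$. If it is the pass for $A$, then $a_0<b_0$, so some $B$-token remains. In both
cases some node objects within time $N$ of the start of the verdict phase. Thus the
pass for the correct answer starts by time $O(N)$.

Apply Corollary~\ref{cor:epoch} to the epochs of this pass, for as long as each of them
takes all tokens $k$ levels deeper. If $a_0=b_0$, no configuration is decided, so all
tokens end at level $Ek$. No node objects on entering the verdict phase. No pebble can
ever reach rank $Ek$, because $n<2^{Ek}$. The execution has stabilized once all nodes
are in this phase.

If $a_0\ne b_0$, the lead cannot be multiplied by $2^k$ in all $E$ epochs, because
$2^{Ek}>n$. So in some epoch either the minority disappears, or the configuration
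becomes decided and stays so until the purging phase. In the second case
Lemma~\ref{lem:purge} removes the minority. In both cases a majority token remains. No
node objects, all nodes become witnesses within $O(N)$ time, and then no output can
change.

Thus for large $n$, with probability at least $1-n^{-\alpha-11}$, by a fixed time $O(N)$
the execution has stabilized and all estimates are final, with $2^L\le4N$. By
Lemma~\ref{lem:states} it then uses $O(\log n)$ states. By Lemma~\ref{lem:sound}, the
complementary event contributes $o(1)$ to both expectations. The finitely many smaller
$n$ are covered by Lemma~\ref{lem:sound} and Markov's inequality, after increasing the
constants. \hfill$\Box$

\subsection{Proofs for Section~\ref{sec:finite}}

\proofof{Lemma~\ref{lem:decay}}
Let $m\in\{b,rb\}$ and let $\zeta$ be the density of $Z_m$. We first show that
\begin{equation}\label{eq:zeta}
\zeta(t)=\Theta\bigl((1+t/m)^{-1/2}\bigr),
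\end{equation}
with absolute constants. Let $u_i$ be the first time with $\zeta\le2^{-i}$, and suppose
that $y=2^{-i}\ge1/\log^2n$. Consider an interval of length $\Delta$ which starts at
$u_i$ and ends no later than $u_{i+1}$. Count, over the members of $Z_m$, the following
events in this interval:
\begin{itemize}
\item[$I_1$:] interactions;
\item[$I_2$:] second-last interactions of a block;
\item[$I_3$:] those in $I_2$ in which the partner is a member;
\item[$I_4$:] last interactions of a block whose second-last partner was a member;
\item[$I_5$:] departures from $Z_m$.
\end{itemize}
There are at most $yn$ members, so $|I_2-I_1/m|\le yn$ and $|I_4-I_3|\le yn$. Also
$\D I_1=\zeta n$, $\D I_3=(\zeta+O(1/n))\D I_2$ and $\D I_5=(\zeta+O(1/n))\D I_4$,
where $y/2\le\zeta\le y$. Lemma~\ref{lem:tool}(a) gives
\[
\frac{y^3\Delta n}{8m}-O(y^2n)\;\le\;I_5\;\le\;\frac{y^3\Delta n}{m}+O(y^2n).
\]
Between $u_i$ and $u_{i+1}$ there are $yn/2+O(1)$ departures. Hence
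$u_{i+1}-u_i=O(m4^i)$, and $u_{i+1}-u_i=\Omega(m4^i)$ once $i$ exceeds an absolute
constant. In particular $\zeta$ stays above $1/\log^2n$ until time $\log^3 n$,
and~\eqref{eq:zeta} follows.

Let $\Xi_m(t)=\int_0^t\zeta=\Theta(\min\{t,\sqrt{mt}\})$. The density $f$ of $U_m$ has
$\D f=-\zeta f+O(1/n)$. Lemma~\ref{lem:tool}(b), applied to $\pm(f-e^{-\Xi_m})$, gives
\begin{equation}\label{eq:U}
f(t)=e^{-\Xi_m(t)}+O(n^{-1/3}).
\end{equation}
Each node of $U_m$ leaves it at rate at least $\zeta-1/n$, so
$|U_m|\exp(\Xi_m(t)-t/n)$ is a supermartingale. Therefore \whp\ $U_m$ is empty once
$\Xi_m\ge(a+2)\ln n$.

For (i), $\Xi_b(t)=\Omega(\sqrt t)$ for $t\ge1$. So by~\eqref{eq:U} there is a constant
$t_0$, independent of $b$, after which $\rho\le\rho_0$. Before $t_0$, at most
$nt_0/r_0$ nodes have had $r_0$ interactions, and we take $r_0\ge t_0/\rho_0$.

For (ii) and (iii), let $t=\beta\tau$ with $\beta$ constant. If $c_0$ is small, then
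$t/(rb)$ and $t/N$ are as large as we wish, and
\[
\Xi_{rb}(t)=\Theta(\sqrt\beta\,\ln n),\qquad \Xi_b(t)=\Theta(\sqrt{\beta/r}\,\ln n),
\]
with absolute constants. Choose $c_1$ so that $\Xi_{rb}(2c_1\tau)\le(\ln n)/4$, and
$c_2$ so that $\Xi_{rb}(c_2\tau)\ge(a+2)\ln n$. This gives (ii). Next choose $r$ so that
$\Xi_b(2c_2\tau)\le(\ln n)/20$, and $\gamma$ so that $\Xi_b(c_1\tau)\ge2\gamma\ln n$.
Now (iii) follows from~\eqref{eq:zeta}, \eqref{eq:U} and $c_1\tau\ge N$. \hfill$\Box$

\proofof{Lemma~\ref{lem:clock}}
Let $x_i$ be the density of color $i$ and $z$ the density of blank nodes. Let
$F=\sum x_ix_j$, where the sum is over unordered pairs of distant colors. One step
changes each of these quantities by $O(1/n)$.

\emph{Distant colors are never both common.} The density $y$ of nodes which do not have
color $0$ satisfies $\D y\le2y+2\rho_0$. By Lemma~\ref{lem:tool}(a) and Gr\"onwall's
inequality, $y(10)\le(20\rho_0+o(1))e^{20}$. Fix an absolute constant
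$\rho_0\le10^{-7}$ which makes this less than $10^{-5}$. Then $F,z\le y<10^{-5}$ at
time $10$.

By Lemma~\ref{lem:roles}, from time $10$ on each role, together with the nodes which
have no role, has density at most $\sigma=0.501$. A node of color $i$ gives its color
only to blank nodes and to nodes of color $i-1$ with the other role. It loses its color
when it meets any color other than $i-1$ and $i$. Adding the effect of $J$, we get
\begin{equation}\label{eq:x}
\D x_i\le\frac n{n-1}\,(g_ix_i+\rho x_{i-1}),\qquad
g_i=\min\{\sigma,x_{i-1}\}+x_{i-1}+x_i+2z-1 .
\end{equation}
Since $Q$ is even, consecutive colors have different parities. So within one role their
meetings increase $z$ at rate at most $\sigma^2/4+O(1/n)$, and
\[
\D z\le\sigma^2/2+2F+2\rho-z(1-z)+O(1/n).
\]
Suppose that $F\le10^{-4}$ and $z\le0.151$. Then $\D z<0$ whenever $z>0.15$. If $i,j$
are distant, then $i-1,i,j-1,j$ are four different colors, and
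$\min\{x_{i-1},x_{j-1}\}\le\sqrt F$. Hence
$g_i+g_j\le\sigma+\sqrt F+3z-1\le-0.036$, and
\begin{equation}\label{eq:F}
\D F\le-0.03F+\rho+O(1/n).
\end{equation}
This is negative whenever $F>10^{-5}$. By Lemma~\ref{lem:tool}(b), neither of the
bounds $F\le10^{-4}$ and $z\le0.151$ can be the first to fail, so both hold throughout.

In the window, $\rho\le n^{-\gamma}$. By~\eqref{eq:F} and Lemma~\ref{lem:tool}(a), $F$
is halved in every $O(1)$ units of time until it is at most $100n^{-\gamma}$. So from
some time $v_0=c_1\tau+O(\log n)$ on, $F\le101n^{-\gamma}$, by
Lemma~\ref{lem:tool}(b). This has the following consequence.
\begin{quote}
$(*)$ If $x_i\ge1/5$, the colors distant from $i$ have total density at most
$505n^{-\gamma}$.
\end{quote}
Also, at most two colors have density above $n^{-\gamma/3}$, so some color has density
at least $1/4$ at time $v_0$. Note that in the window all members of $J$ are blank.

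\emph{The front advances once in $\Theta(\log n)$ time.} Let the \emph{front} at time
$v_0$ be a color of density at least $1/4$. A front $i$ advances to $i+1$ as soon as
$x_{i+1}\ge1/4$. We regard the front as an integer and read it modulo $Q$.

Let the front be $i$. If $1/5\le x_i<1/4$, then $(*)$ gives $x_{i-1}\ge1/3$. By $(*)$
for $i-1$, we get $x_{i+1}=O(n^{-\gamma})$, and hence $\D x_i\ge-O(n^{-\gamma})$. By
Lemma~\ref{lem:tool}(a), $x_i\ge1/4-o(1)$ up to and including the moment of the next
advance.

It follows that $g_{i-1}\le z-x_i+o(1)\le-0.04$. So after $O(1)$ time, $x_{i-1}$ is at
most $0.011$, and it stays so until the advance. A node of color $i+1$ converts every
node outside $J$ which has the other role and is blank or has color $i$. These nodes
have density at least $0.499-0.25-0.011-o(1)$. It loses its own color at rate at most
$0.011+o(1)$. With the contribution of $J$, this gives
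\[
\D x_{i+1}\ge x_{i+1}/5+\rho/5 .
\]
Since $\rho\ge n^{-1/15}$, Lemma~\ref{lem:tool}(a) shows that $x_{i+1}$ exceeds
$n^{-1/10}$ after one unit of time, and then doubles in every six units. Thus the front
advances within $O(\log n)$ time.

At the moment of this advance, $x_{i+2}=O(n^{-\gamma})$ by $(*)$. We always have
$\D x_{i+2}\le x_{i+2}+\rho$. By Lemma~\ref{lem:tool}(a) and Gr\"onwall's inequality,
$x_{i+2}=o(1)$ for the next $(\gamma/2)\ln n$ units. Consecutive advances are therefore
at least $(\gamma/2)\ln n$ apart. In time $N$ there are at most
$d_1=\lceil3C/\gamma\rceil+2$ of them.

\emph{Colors far from the front are absent.} Let $\theta=n^{-\gamma/2}$ and
$w=\lceil2(a+3)/\gamma\rceil$. Fix $t\ge v_0+N$ and a color $j$ whose cyclic distance
from the front at time $t-N$ exceeds $d_1+w+2$. During $[t-N,t]$ the colors
$j-w-1,\dots,j$ are distant from the front. By $(*)$, we have $g_i\le-0.69$ for
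$i=j-w,\dots,j$. For $\Psi=\sum_{e=0}^w\theta^ex_{j-e}$, inequality~\eqref{eq:x} gives
\[
\D\Psi\le-0.69\Psi+2\rho(\Psi/\theta+\theta^w)\le-\Psi/2+\theta^w .
\]
By Lemma~\ref{lem:tool}(c), the expectation of $\Psi(t)$, restricted to executions in
which these bounds hold, is at most $e^{-N/2}+2\theta^w\le3n^{-a-3}$. If color $j$ is
present, then $\Psi\ge1/n$. Take a union bound over $j$ and $t$. W.h.p., from time
$v_0+N$ on, every color which is present is within distance $d=2d_1+w+2$ of the current
front. The constant $d$ does not depend on $P$.

\emph{The phases.} Choose $P$ so that $(P-2d-2)(\gamma/2)\ln n\ge5N$. Within $O(N)$ time
after $v_0+N$, the front arrives at a position $2pP+d$. For the next $5N$ units all
colors which are present lie in arc $p$, where we read $p$ modulo $3$. Let $X$ be the
number of nodes whose phase is not $p$. Such a node is corrected when it meets a
colored node, and it can pass on its phase only to a blank node. Hence
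$\D X\le-X/2$, and $X$ dies out.

Suppose now that all nodes have phase $p$. No node can take phase $p+1$ before the
front reaches $2(p+1)P-d$. By then the colors of arc $p$ have disappeared, and they do
not return until the next turn of the cycle. Some node takes phase $p+1$ at most $N$
time after the front reaches $2(p+1)P+d$. This phase then spreads as a broadcast. No
node can take phase $p+2$ before the front reaches $2(p+2)P-d$, which is at least $4N$
later. The front makes $O(1)$ advances per phase, so $t_{p+2}-t_{p+1}=O(N)$. The lemma
follows by induction on $p$. \hfill$\Box$

\proofof{Theorem~\ref{thm:finite}}
Fix the constants of Lemmas~\ref{lem:decay} and~\ref{lem:clock}. There is a constant
$c_3\ge1$, independent of $R$, such that the epochs are regular from time
$c_1\tau+c_3N$ on and each lasts at most $c_3N$. Choose $R$ large and then $c_0$ small,
so that $k=Rb$ satisfies
\begin{equation}\label{eq:fit}
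k\le(\log n)/20,\qquad 4c_3N\le c_1\tau,\qquad
c_3N\bigl((\log n)/k+5\bigr)\le c_2\tau .
\end{equation}
In each regular epoch, the sets of workers and of timers on duty are fixed once all
nodes have entered it. By Lemmas~\ref{lem:roles} and~\ref{lem:decay}(iii), each has at
least $n/3$ nodes. So \whp\ the conclusion of Corollary~\ref{cor:epoch} holds for all
these epochs simultaneously.

All alarms are lowered at the start of a regular epoch. An alarm raised in its phase
$1$ reaches all nodes before phase $2$ ends. By~\eqref{eq:fit} and
Lemma~\ref{lem:decay}(ii), the set $Y$ is nonempty throughout some regular epoch, and
an alarm is raised in that epoch. The last epoch with an alarm begins before time
$c_2\tau$. All nodes enter the following epoch with the tokens of their inputs, and no
token is restored from an input after that.

Suppose that the initial majority enters one of the subsequent epochs ahead by $g>0$
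tokens. If $g<n/10$, then by Corollary~\ref{cor:epoch} it enters the next epoch ahead
by $2^kg$ tokens, or by at least $0.32n-0.01n$ tokens. So after at most
$\lceil(\log n)/k\rceil$ epochs its lead is at least $n/10$, and the next epoch removes
all minority tokens. At least $n/10$ majority tokens remain, so \whp\ every node meets
one within time $N$. By~\eqref{eq:fit}, all this happens within the window.

At the end of the window, $Y$ is empty, no alarm is raised, and all tokens and outputs
have the sign of the initial majority. No sequence of interactions can create an alarm
or a token of the other sign. The execution has therefore stabilized by time
$2c_2\tau=O((\log^2n)/b)$, with probability at least $1-n^{-\alpha}$ for large $n$.

Finally, let $c_4\ge1/c_0$ be a constant such that the protocol has at most $c_4b$
states, and put $b=\lfloor s/c_4\rfloor$. Then $n\ge2^s$ implies $b\le c_0\log n$. All
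estimates above are uniform in $b$, and a large $s_0$ ensures that $b\ge2$ and that $n$
is sufficiently large. \hfill$\Box$

\end{document}
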